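# Independence and the Complexity of Default Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedman and Halpern showed that the KLM properties characterize entailment from finite knowledge bases in every rich class of qualitative plausibility structures. They suggested independence constraints as a way of getting more conclusions. We determine the cost of one such constraint: conditioning on a primitive proposition, or on its negation, does not affect any default in which that proposition does not occur. If this holds for every primitive proposition, then entailment over qualitative plausibility structures, preferential structures, and ε-semantics rises from coNP-complete to 2EXPTIME-complete. The same is true if we add to the KLM properties only the rule that takes "birds fly" to "red birds fly". Shortest derivations and smallest preferential countermodels can be doubly exponential, and the ranked semantics no longer agree with these three. Imposing the constraint on just 25 propositions already makes entailment EXPTIME-hard.

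## 1 Introduction

An agent who believes that birds typically fly should not lose this belief on being told a bird's color. The rules of Kraus, Lehmann, and Magidor [1990], known as the KLM properties or system **P**, do not license this inference.

Friedman and Halpern [2001], henceforth FH, explained why a change of semantics rarely helps. System **P** is sound in every class of qualitative plausibility structures, and it is complete for finite knowledge bases exactly when the class is *rich*. To get more conclusions by quantifying over a class, we must therefore give up richness. At the end of their Section 5, FH suggest doing so with independence. Their example requires that $\mathit{true}\to q$, $p\to q$, and $\neg p\to q$ stand or fall together.

We study the schematic form of this requirement: $\varphi\to\psi$, $\varphi\wedge p\to\psi$, and $\varphi\wedge\neg p\to\psi$ stand or fall together whenever $p$ occurs in neither $\varphi$ nor $\psi$. We also study two weaker rules. One passes from the first default to the other two, and one passes between the last two. The language stays propositional, with no nested or negated defaults. For each of the three systems we prove the following.

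- Entailment over qualitative plausibility structures, preferential structures, or ε-semantics is **2EXPTIME-complete**. Without independence it is coNP-complete [Lehmann and Magidor 1992].
- There are polynomial-size entailments over $m$ propositions all of whose derivations have $2^{2^{m-O(\log m)}}$ or more steps. This is optimal up to the $O(\log m)$ term.
- There are polynomial-size non-entailments that have a plausibility countermodel with $2^m$ worlds, but whose preferential countermodels all have $2^{2^{m-O(\log m)}}$ or more worlds. They have no countermodel at all among the independent rational structures, possibility measures, or κ-rankings.

These results apply the rules to all primitive propositions. If the rules are applied to only 25 of them, entailment is still EXPTIME-hard.

Section 2 reviews the background, and Section 3 introduces the independence rules. Section 4 shows how they simulate a computation. Sections 5 and 6 draw the consequences for complexity and expressiveness. We discuss earlier work in Section 7 and conclude in Section 8. The longer proofs are in the appendix.

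## 2 Defaults and Plausibility: A Review

Let $\Phi$ be a set of $m$ primitive propositions, and let $V=\{0,1\}^\Phi$ be the set of *valuations*. We identify a formula with the set of valuations that satisfy it. A *default* has the form $\varphi\to\psi$, where $\varphi$ and $\psi$ are propositional.

System **P** has the axiom $\varphi\to\varphi$ (REF). It allows us to replace an antecedent by an equivalent one (LLE) and to weaken a consequent (RW). Its other rules are these:

- **AND.** From $\varphi\to\psi$ and $\varphi\to\psi'$ infer $\varphi\to\psi\wedge\psi'$.
- **OR.** From $\varphi\to\psi$ and $\varphi'\to\psi$ infer $\varphi\vee\varphi'\to\psi$.
- **CM.** From $\varphi\to\psi$ and $\varphi\to\psi'$ infer $\varphi\wedge\psi'\to\psi$.

A *plausibility structure* consists of a set of worlds, each labeled by a valuation, and a map Pl from events to a partially ordered set. The map is monotone (A1), and sends the empty event to a least element $\bot$ and the whole space to a greatest element. The structure satisfies $\varphi\to\psi$ if $\mathrm{Pl}(\varphi)=\bot$ or $\mathrm{Pl}(\varphi\wedge\psi)>\mathrm{Pl}(\varphi\wedge\neg\psi)$. It is *qualitative* if it has two further properties.

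- **A2.** For pairwise disjoint $A,B,C$, if $\mathrm{Pl}(A\cup B)>\mathrm{Pl}(C)$ and $\mathrm{Pl}(A\cup C)>\mathrm{Pl}(B)$, then $\mathrm{Pl}(A)>\mathrm{Pl}(B\cup C)$.
- **A3.** The events of plausibility $\bot$ are closed under finite unions.

A *preferential structure* has a strict partial order on its worlds instead. If it is finite, it satisfies $\varphi\to\psi$ when all minimal $\varphi$-worlds satisfy $\psi$. Several worlds may carry the same valuation. A *PPD structure*, as used in ε-semantics, has a sequence of probability measures, and satisfies $\varphi\to\psi$ when $\Pr_i(\psi\mid\varphi)\to1$.

We call rational structures, possibility structures, and κ-ranking structures *ranked*. All that we need about them, beyond **P**, is that they satisfy rational monotonicity (RM): if $\varphi\to\psi$ holds and $\varphi\to\neg\xi$ does not, then $\varphi\wedge\xi\to\psi$ holds.

**Theorem 2.1.**

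(a) [FH, Theorems 4.2, 5.4, 5.5] *System **P** is sound in qualitative plausibility structures. Each preferential, PPD, or ranked structure satisfies the same defaults as some qualitative plausibility structure.*

(b) [Kraus et al. 1990] *Each set of defaults closed under **P** is the set of defaults satisfied by some preferential structure.*

(c) [FH, Corollary 6.4] *Each qualitative plausibility structure in which $\mathit{true}\to\mathit{false}$ fails satisfies the same defaults as some PPD structure.*

For $A,B\subseteq V$, we write $A\rhd B$ for the default $(A\cup B)\to A$. In **P**, the default $\varphi\to\psi$ is interderivable with $(\varphi\wedge\psi)\rhd(\varphi\wedge\neg\psi)$. We use three derived rules.

- **D1.** $A\rhd B$ whenever $B\subseteq A$.
- **D2.** From $A\rhd B$ and $A\rhd C$ infer $A\rhd B\cup C$.
- **D3.** From $A\rhd B$ and $B\rhd C$ infer $A\rhd C$.

D1 follows from REF and D2 from OR. D3 is in [Kraus et al. 1990, Lemma 5.5].

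## 3 Default Entailment with Independence

In the following rules, $p\in\Phi$ occurs in neither $\varphi$ nor $\psi$, and $\ell$ is $p$ or $\neg p$.

- **IRR.** From $\varphi\to\psi$ infer $\varphi\wedge\ell\to\psi$ (irrelevance).
- **SW.** From $\varphi\wedge\ell\to\psi$ infer $\varphi\wedge\neg\ell\to\psi$ (switching).

We write **IND** for the two rules together. In the presence of OR, IND says exactly that $\varphi\to\psi$, $\varphi\wedge p\to\psi$, and $\varphi\wedge\neg p\to\psi$ stand or fall together. From now on, $R$ is any one of IRR, SW, and IND.

**Definition 3.1.** A structure is an *$R$-structure* if the set of defaults that it satisfies is closed under $R$. The *depth* of a derivation in $\mathbf P+R$ is the largest number of applications of $R$ on one of its branches.

If $m\ge2$, no class of qualitative $R$-structures is rich. As in FH's example, both IRR and SW exclude the plausibility ordering $pq>p\bar q>\bar p\bar q>\bar pq$.

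It helps to picture the rules on the cube $V$. Let $\sigma_p$ flip the value of $p$, and call the sets defined by $p$ and by $\neg p$ the *$p$-faces*. Up to steps in **P**, the instances of the two rules are as follows, where $A\cup B$ lies in one $p$-face:

$$\text{IRR: }\ \frac{A\cup\sigma_pA\ \rhd\ B\cup\sigma_pB}{A\rhd B}\qquad\qquad \text{SW: }\ \frac{A\rhd B}{\sigma_pA\rhd\sigma_pB}.$$

**Proposition 3.2.** *For a finite knowledge base $\Delta$ and a default $\delta$, the following are equivalent:*

(a) *$\delta$ is derivable from $\Delta$ in $\mathbf P+R$;*

(b) *every qualitative plausibility $R$-structure that satisfies $\Delta$ satisfies $\delta$;*

(c) *the same holds for preferential $R$-structures;*

(d) *the same holds for PPD $R$-structures.*

*These conditions are decidable in doubly exponential time. When they hold, some derivation applies $R$ at most $2^{2^{m+1}}$ times.*

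*Proof.* By Theorem 2.1(a), condition (a) implies the others. Suppose that $\delta$ is not in the closure $T$ of $\Delta$ under $\mathbf P+R$. Then $T$ omits $\mathit{true}\to\mathit{false}$, since RW, CM, and LLE derive every default from it. By Theorem 2.1, there is a structure of each of the three kinds that satisfies exactly the defaults in $T$. These are $R$-structures because $T$ is closed under $R$.

Up to logical equivalence, there are $2^{2^{m+1}}$ defaults. We can compute $T$ by applying the rules to these until nothing new appears, deriving each at most once. ∎

We say that $\Delta$ *$R$-entails* $\delta$ if these conditions hold. The rest of the paper shows that this exhaustive search is essentially unavoidable.

## 4 Computing with Defaults

We use a machine model in which nearly every cell is updated in the same way. A *register* consists of a length $N=2^n$ with $n\ge1$, a finite alphabet $\Gamma$, and two functions $f_1,f_2:\Gamma^2\to\Gamma$. Each symbol is *accepting*, *existential*, or *universal*. A configuration $c=c_0\cdots c_{N-1}$ has the successors
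$$c^j=f_j(c_0,c_{N-1})\,c_0\cdots c_{N-2}\qquad(j=1,2).$$

Let $\mathrm{Acc}_0=\emptyset$. Put $c$ in $\mathrm{Acc}_{k+1}$ if one of the following holds:

- $c_0$ is accepting;
- $c_0$ is existential and some successor of $c$ is in $\mathrm{Acc}_k$;
- $c_0$ is universal and both successors are in $\mathrm{Acc}_k$.

A configuration is *accepted* if it is in some $\mathrm{Acc}_k$. An input configuration is given by naming a blank symbol and listing the non-blank cells.

**Lemma 4.1.**

(a) *Acceptance is 2EXPTIME-hard if $n$ is written in unary, and EXPTIME-hard if $N$ is.*

(b) *For some fixed $\Gamma,f_1,f_2$ and every $n$, the blank configuration is accepted, but lies in $\mathrm{Acc}_{k+1}$ only if $k\ge2^{N-1}$.*

*Proof.* See Appendix A.1. ∎

We represent a configuration by a set of tokens. An *address* is a number $a$ with $0\le a<N$. Let $\nu(a)$ be the number of trailing zeros in its $n$-bit expansion, so that $\nu(0)=n$. A *data token* is a pair $(\tau,a)$, where the *kind* $\tau$ is $\alpha$, $\beta$, or a pair $(\gamma,r)$ with $\gamma\in\Gamma$ and $0\le r\le n$. There is one more token, $\mathsf{acc}$, which has its own kind and has address $0$.

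Let $S$ be a set of data tokens. An address $a$ is *marked* in $S$ if $(\alpha,a),(\beta,a)\in S$. The set $S$ is *live* if $0$ and $N-1$ are marked. It *shows $\gamma$ at $a$* if $((\gamma,r),a)\in S$ for some $r$. For $j=1,2$, let $s_j(S)$ consist of these tokens:

- **S1.** $(\alpha,a)$ and $(\beta,a)$, if $a$ is marked.
- **S2.** $((\gamma,\nu(a+1)),a+1)$, if $a<N-1$ is marked and $S$ shows $\gamma$ at $a$.
- **S3.** $((f_j(\gamma,\gamma'),n),0)$, if $S$ is live and shows $\gamma$ at $0$ and $\gamma'$ at $N-1$.

For $J\subseteq\{1,2\}$, let $\mathrm{Test}(S,J)$ hold if $S$ is live and at least one of the following is true:

- **T1.** $S$ shows an accepting symbol at $0$.
- **T2.** $S$ shows an existential symbol at $0$, and $J\ne\emptyset$.
- **T3.** $S$ shows a universal symbol at $0$, and $J=\{1,2\}$.
- **T4.** $S$ shows two different symbols at $N-1$.

The markers $\alpha,\beta$ and the index $r$ will block unwanted uses of independence. T4 is needed only in Section 6. Now define
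$$\mathrm{Win}_0=\emptyset,\qquad J_k(S)=\{j:s_j(S)\in\mathrm{Win}_k\},\qquad \mathrm{Win}_{k+1}=\{S:\mathrm{Test}(S,J_k(S))\}.$$
Since $s_j$ and Test are monotone, the families $\mathrm{Win}_k$ are closed under supersets and increase with $k$.

Let $\langle c\rangle$ consist of $(\alpha,a)$, $(\beta,a)$, and $((c_a,\nu(a)),a)$ for all addresses $a$. Then $s_j(\langle c\rangle)=\langle c^j\rangle$, so induction on $k$ gives
$$\langle c\rangle\in\mathrm{Win}_k\iff c\in\mathrm{Acc}_k.\tag{1}$$

Next we turn tokens into valuations. The set $\Phi$ has three parts.

- There are $n$ *address propositions*.
- There are $t=O(\log(2n|\Gamma|))$ *type propositions*, with $t$ even. Each pair of a *tag* $h\in\mathbb Z_5$ and a kind gets its own word of even weight in $\{0,1\}^t$. The words for $(h,\alpha)$ and $(h,\beta)$ are chosen to be complementary.
- There are 5 *location propositions* if $R$ is IRR, and 25 otherwise.

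A *node* is a pair $v=(h,y)$ of a tag and an assignment to the location propositions. A token $x$ and a node $v$ determine a valuation $x@v$. We write $S@v$ for $\{x@v:x\in S\}$. Valuations not of the form $x@v$ are *unused*.

**Proposition 4.2.** *Given a register, we can compute, in time polynomial in $n$ and $|\Gamma|$, a knowledge base $\Delta$ and a node $o_h$ of each tag $h$ with the following properties. Write $\delta_h(S)$ for the default $S@o_h\rhd\{\mathsf{acc}@o_h\}$.*

(a) *If $\mathrm{Test}(S,J)$ holds, then $\mathbf P+R$ derives $\delta_h(S)$ from $\Delta\cup\{\delta_{h+j}(s_j(S)):j\in J\}$. Hence $\Delta$ $R$-entails $\delta_h(S)$ whenever $S$ is in some $\mathrm{Win}_k$.*

(b) *If $\delta_h(S)$ has a derivation from $\Delta$ in $\mathbf P+R$ of depth at most $k$, then $S\in\mathrm{Win}_{k+1}$.*

(c) *In time polynomial in $N$ and $|\Gamma|$, we can compute a set $\Delta^+$ of defaults $R$-entailed by $\Delta$ such that (a) holds for $\Delta^+$, with $R$ applied only to location propositions.*

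*Proof.* See Appendices A.2–A.5. ∎

The idea of (a) is that independence supplies procedure calls. The knowledge base writes the two successors of $S$ at two other nodes and collects the answers. Independence lets a default proved at one location be reused at another, so a fixed number of nodes supports a recursion of doubly exponential depth.

Most of the work is in (b). The rules apply to every proposition and to every derived default, and we must show that they never confuse one call with another.

## 5 The Complexity of Entailment

**Theorem 5.1.** *For each of IRR, SW, and IND, deciding whether a finite knowledge base $R$-entails a default is 2EXPTIME-complete under polynomial-time many-one reductions.*

*Proof.* The upper bound is in Proposition 3.2. By (1) and Proposition 4.2, a configuration $c$ is accepted if and only if $\Delta$ $R$-entails $\delta_0(\langle c\rangle)$.

The set $\langle c\rangle@o_0$ has a formula of polynomial size. It needs one disjunct for each of $\alpha$ and $\beta$, and one for each listed cell. For each $r\le n$, one more disjunct covers the unlisted addresses $a$ with $\nu(a)=r$. Lemma 4.1(a) now gives the lower bound. ∎

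By the time hierarchy theorem, $R$-entailment has no exponential-time algorithm. We also get an unconditional bound on derivations, which nearly matches the one in Proposition 3.2.

**Theorem 5.2.** *For each $R$ and each $n\ge2$, there are $\Delta$ and $\delta$, of size polynomial in $n$ and over $n+O(\log n)$ propositions, such that $\Delta$ $R$-entails $\delta$ but every derivation in $\mathbf P+R$ has depth at least $2^{2^n-1}$.*

*Proof.* Use the register of Lemma 4.1(b), and take $\delta=\delta_0(\langle c\rangle)$ for the blank configuration $c$. Apply (1) and Proposition 4.2. ∎

Since the bound is on depth, reusing lines of a derivation does not help.

We may wish to declare only a few propositions independent. Even this rules out a polynomial-time algorithm.

**Theorem 5.3.** *Derivability in $\mathbf P+R$ is EXPTIME-hard if $R$ may be applied only to 25 designated propositions. For IRR, five suffice.*

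*Proof.* Designate the location propositions, write $N$ in unary, and use $\Delta^+$. If $c$ is accepted, then $\delta_0(\langle c\rangle)$ is derivable by Proposition 4.2(c). Conversely, if this default is derivable from $\Delta^+$, then $\Delta$ $R$-entails it, so $c$ is accepted. Apply Lemma 4.1(a). ∎

The proof of Proposition 3.2 applies unchanged to the restricted rules. Thus Theorem 5.3 also holds for the three semantics.

## 6 Expressiveness under Independence

Without independence, every non-entailment has a linearly ordered countermodel with at most one world per valuation (see the proof of [FH, Theorem 5.8]). With independence, the choice of semantics matters.

**Theorem 6.1.** *For each $R$ and each $n\ge2$, there are $\Delta$ and $\delta$, of size polynomial in $n$ and over $m=n+O(\log n)$ propositions, with the following properties. Call an $R$-structure that satisfies $\Delta$ but not $\delta$ a countermodel.*

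(a) *There is a qualitative plausibility countermodel with $2^m$ worlds.*

(b) *Preferential countermodels exist, and each has at least $2^{2^n}$ worlds.*

(c) *There is no ranked countermodel.*

*Proof.* Let $\Gamma=\{0,1\}$ with both symbols existential, and let $f_1\equiv0$ and $f_2\equiv1$. Take $\Delta$ from Proposition 4.2, and let $\delta=\delta_0(\langle0^N\rangle)$. No configuration is accepted, so $\Delta$ does not $R$-entail $\delta$. By Proposition 3.2, there are preferential and qualitative plausibility countermodels. We can move the latter to the set of worlds $V$ by giving each $A\subseteq V$ the plausibility of the formula $A$. This proves (a).

Now let $M$ be any countermodel in which **P** is sound. We make two observations.

First, $\delta_0(\langle c\rangle)$ fails in $M$ for every $c\in\{0,1\}^N$. By T2 and Proposition 4.2(a), if $\delta_h(\langle c\rangle)$ fails, then so does $\delta_{h+j}(\langle c^j\rangle)$, for $j=1,2$. Each $c$ is reached from any configuration by a sequence of $N$ steps that depends only on $c$. By first taking at most four steps with $j=1$, we can make the sum of all the $j$'s a multiple of 5.

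Second, $\delta_0(\langle c\rangle\cup\langle d\rangle)$ holds in $M$ whenever $c\ne d$. Indeed, if $c_a\ne d_a$, then $\langle c\rangle\cup\langle d\rangle\in\mathrm{Win}_{N-a}$. For $a=N-1$ this follows from T4. For smaller $a$ it follows by downward induction from T2, since $s_1(\langle c\rangle\cup\langle d\rangle)\supseteq\langle c^1\rangle\cup\langle d^1\rangle$, and $c^1$ and $d^1$ differ at $a+1$.

Let $x=\mathsf{acc}@o_0$ and $\varphi_c=\langle c\rangle@o_0\cup\{x\}$. We have shown that each $\varphi_c\to\neg x$ fails in $M$, while $\varphi_c\vee\varphi_d\to\neg x$ holds for $c\ne d$.

For (b), we may assume that $M$ is finite. For each $c$, choose a minimal $\varphi_c$-world with valuation $x$. A world chosen for both $c$ and $d$ would be minimal in $\varphi_c\vee\varphi_d$, which is impossible if $c\ne d$. So $M$ has at least $2^N$ worlds.

For (c), suppose that $M$ satisfies RM, and take $c\ne d$. By RM, both $\varphi_c\vee\varphi_d\to\neg\varphi_c$ and $\varphi_c\vee\varphi_d\to\neg\varphi_d$ hold. Hence $\varphi_c\vee\varphi_d\to\mathit{false}$ holds. Now RW, CM, and LLE give $\varphi_c\to\neg x$, a contradiction. ∎

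## 7 Irrelevance and Ceteris Paribus Preferences

The idea of strengthening default reasoning with irrelevance is old; see, for example, Geffner [1988]. The closest definitions that we know are those of Benferhat, Dubois, and Prade [1996], in possibility theory. An instance of IRR is an instance of their weak independence, and IND corresponds to their strong independence. They impose such conditions on chosen formulas, and they also treat symbols that occur nowhere in the knowledge base. Syntax splitting (see [Heyninck et al. 2023]) requires independence where the knowledge base decomposes.

It matters that our rules are schemas. An explicit list of single instances, such as FH's example, can be handled by polynomially many tests of entailment in **P**.

The complexity results of Eiter and Lukasiewicz [2000] for the standard strengthenings of **P** lie within the polynomial hierarchy. Higher bounds are known for *ceteris paribus* preferences, which obey a principle like SW. Dominance in CP-nets is PSPACE-complete [Goldsmith et al. 2008]. It becomes EXPTIME-complete if the user may write recursive Datalog rules about dominance [Cornelio et al. 2015]. Those formalisms compare two single outcomes. A default compares a *set* of valuations with a valuation, which accounts for our additional exponential. We know of no earlier lower bound for $\mathbf P+R$ beyond those inherited from propositional logic and these preference formalisms.

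Our proof draws on three known ideas. Anti-exchange closure operators [Edelman and Jamison 1985] give models of conditional logic [Marti 2023]. Recursion on set-valued arguments costs an exponential, as in higher-order fixpoint logic [Axelsson et al. 2007]. A Turing machine can be made to move in one direction around a circular tape, as in [Neary and Woods 2009]. What is new is that a fixed independence rule provides the recursion, together with the models that show it provides no shortcuts.

## 8 Conclusions

FH's main theorem says that a class of qualitative structures yields more than the KLM properties only if it fails to be rich. For the schematic form of the independence constraint that they suggest, we have shown that entailment becomes 2EXPTIME-complete and that the six standard semantics no longer agree. The results also give a propositional reason to use plausibility measures: under independence, they can need exponentially fewer worlds than preferential structures.

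We have not determined the complexity of entailment over ranked $R$-structures. We also do not know the least number of independent propositions for which Theorem 5.3 holds.

## Appendix A: Detailed Proofs

### A.1 Proof of Lemma 4.1

Alternating exponential space is 2EXPTIME, and alternating polynomial space is EXPTIME [Chandra et al. 1981]. So consider an alternating Turing machine on a circular tape of $N$ cells, where $N$ is at least its space bound. We may assume that it has two transitions, possibly equal, for each state and symbol, and that it loops instead of rejecting.

We first eliminate left moves. Suppose that the machine would write $b$, move left, and enter state $q$. Instead, it writes a new symbol $\#$, moves right, and enters a new state $(q,b)$. In state $(q,s)$, on reading $s'\ne\#$, it writes $s$, moves right, and enters $(q,s')$. On reading $\#$, it acts as state $q$ would on reading $s$. One circuit rotates the tape contents by one cell, which has the effect of the left move.

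We make $(q,s)$ accepting, existential, or universal according as $q$ is. This preserves acceptance, because the two transitions coincide during the circuit.

The resulting machine is a register. A register symbol is a pair of a tape symbol and a state, and is classified by its state. The cell $c_{N-1}$ is the scanned cell, and $c_{N-2},\dots,c_0$ are the cells to its right, in order. The current state is the one stored in $c_0$. The function $f_j$ returns the symbol written and the state entered by transition $j$. Initially, every cell stores the start state. This proves (a).

For (b), start with a deterministic machine that marks one cell, counts in binary on the other $N-1$ cells, and accepts on overflow. It takes at least $2^{N-1}$ steps, and so does the register. ∎

### A.2 Models for Proposition 4.2

A *convex closure* is a monotone, idempotent map cl on subsets of $V$ such that $A\subseteq\mathrm{cl}(A)$, $\mathrm{cl}(\emptyset)=\emptyset$, and *anti-exchange* holds: if $K=\mathrm{cl}(K)$ and $x,x'\notin K$ are distinct, then we do not have both $x\in\mathrm{cl}(K\cup\{x'\})$ and $x'\in\mathrm{cl}(K\cup\{x\})$.

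**Lemma A.1.** *A convex closure is a qualitative plausibility measure on $V$, with the closed sets ordered by inclusion as its values. It satisfies $A\rhd B$ if and only if $B\subseteq\mathrm{cl}(A)$.*

*Proof.* We first prove the standard fact that
$$\mathrm{cl}(E)=\mathrm{cl}(E')=K\quad\text{implies}\quad\mathrm{cl}(E\cap E')=K.\tag{2}$$
Let $G\subseteq E$ be minimal with closure $K$, and let $x\in G$. Then $x\notin\mathrm{cl}(G\setminus\{x\})$. Extend this closure to a maximal closed set $C\subseteq K\setminus\{x\}$. Any $x'\in K\setminus C$ other than $x$ would satisfy $x\in\mathrm{cl}(C\cup\{x'\})$ and $x'\in K=\mathrm{cl}(C\cup\{x\})$, contrary to anti-exchange. So $K\setminus\{x\}$ is closed, which forces $x\in E'$. Thus $G\subseteq E\cap E'$, proving (2).

By (2), disjoint sets $A,B$ that are not both empty have different closures. For such sets, $\mathrm{cl}(A)\supsetneq\mathrm{cl}(B)$ if and only if $B\subseteq\mathrm{cl}(A)$. This gives the claim about $\rhd$.

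A1 and A3 are immediate. The hypotheses of A2 give $\mathrm{cl}(A\cup B)=\mathrm{cl}(A\cup C)\ne\emptyset$. By (2), $B\cup C\subseteq\mathrm{cl}(A)$, as required. ∎

Let $\mathrm{cl}_0\subseteq\mathrm{cl}_1\subseteq\cdots$ be convex closures, where inclusion is pointwise. Fix $p$ and write $\sigma=\sigma_p$. In the following conditions, $k$ is arbitrary, $F$ is a $p$-face, $A\subseteq F$, and $x\in F$.

- The sequence *respects IRR at $p$* if $x,\sigma x\in\mathrm{cl}_k(A\cup\sigma A)$ implies $x\in\mathrm{cl}_{k+1}(A)$.
- It *respects SW at $p$* if $x\in\mathrm{cl}_k(A)$ implies $\sigma x\in\mathrm{cl}_{k+1}(\sigma A)$.
- It *respects IND at $p$* if it respects both.

**Lemma A.2.** *Suppose that $\mathrm{cl}_0$ satisfies $\Delta$ and the sequence respects $R$ at every proposition. Then $\mathrm{cl}_k$ satisfies each default that has a derivation from $\Delta$ in $\mathbf P+R$ of depth at most $k$.*

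*Proof.* Use induction on the derivation. By Lemma A.1, a default true in $\mathrm{cl}_k$ is true in $\mathrm{cl}_{k+1}$, and **P** is sound in each $\mathrm{cl}_k$. By the form of the rules given in Section 3, $R$ takes a default true in $\mathrm{cl}_k$ to one true in $\mathrm{cl}_{k+1}$. ∎

Call a map $e$ on subsets of $V$ *decoupled at $p$* if $e(\sigma A)=\sigma e(A)$ and $e(A)\cap F=e(A\cap F)\cap F$, for all $A$ and both $p$-faces $F$.

**Lemma A.3.** *The sequence respects IND at $p$ if, for each $k$, there is a map $e$ decoupled at $p$ such that:*

- **E1.** *$e(A)\subseteq\mathrm{cl}_{k+1}(A)$ for all $A$.*
- **E2.** *If $A$ lies in a $p$-face $F$, then $\mathrm{cl}_k(A)\cap F\subseteq e(A)$.*
- **E3.** *For all $A$ and $x$, at most one of $x$ and $\sigma x$ is in $\mathrm{cl}_k(A)\setminus e(A)$.*

*Proof.* Let $A\subseteq F$ and $x\in F$. If $x\in\mathrm{cl}_k(A)$, then $x\in e(A)$ by E2, so $\sigma x\in e(\sigma A)\subseteq\mathrm{cl}_{k+1}(\sigma A)$.

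If $x,\sigma x\in\mathrm{cl}_k(A\cup\sigma A)$, then one of them is in $e(A\cup\sigma A)$ by E3. This set is invariant under $\sigma$, so it contains $x$. By decoupling, $x\in e(A)\subseteq\mathrm{cl}_{k+1}(A)$. ∎

### A.3 The Part of the Construction Common to All Three Rules

For $A\subseteq V$ and a node $v$, let $A_v$ be the set of data tokens $x$ with $x@v\in A$.

A *wiring* is a set of *arcs* $(v,j,w)$, where $j\in\{1,2\}$, such that no node is both the source $v$ of an arc and the target $w$ of an arc. A map cl is *wired* if $\mathrm{cl}(A)$ is obtained from $A$ by adding only the following:

- the set $s_j(A_v)@w$, for every arc $(v,j,w)$;
- some valuations of the form $\mathsf{acc}@v$, but none unless $\mathrm{cl}(A)_u$ is live for some node $u$.

**Lemma A.4.** *An increasing sequence of wired convex closures respects IND at every type proposition and every address proposition.*

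*Proof.* We apply Lemma A.3. In both cases, E1 will be immediate.

Let $p$ be a type proposition, and let $e$ be the identity. Suppose that $A$ lies in a $p$-face. The words for $(h,\alpha)$ and $(h,\beta)$ differ at $p$, so no address is marked in any $A_v$. Hence nothing is added to $A$, and E2 holds. One of $x$ and $\sigma x$ has a type word of odd weight and is never added, so E3 holds.

Now let $p$ be the address bit of weight $2^i$. Incrementing $a$ changes exactly the bits $0,\dots,\nu(a+1)$. Let $e(A)$ consist of $A$ and the tokens produced along the arcs by S1, or by S2 with $\nu(a+1)<i$. These clauses neither test nor change bit $i$, so $e$ is decoupled at $p$.

For E2, suppose that $A$ lies in a $p$-face $F$. All tokens of kind $\alpha$ or $\beta$ in $\mathrm{cl}_k(A)$ then lie in $F$. Since $0$ and $N-1$ differ in bit $i$, the data at no node is live. So S3 is not used, and no $\mathsf{acc}$ is added. The instances of S2 with $\nu(a+1)\ge i$ produce tokens outside $F$. This proves E2.

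For E3, note that a valuation in $\mathrm{cl}_k(A)\setminus e(A)$ has one of two forms. It is either an $\mathsf{acc}$ token, whose address is $0$, or a token $((\gamma,r),a)$ with $r=\nu(a)\ge i$. In both cases its kind determines bit $i$ of its address. So $x$ and $\sigma x$ cannot both be in this set. ∎

Given nodes $v,w^1,w^2$ and a set $Z\subseteq V$, the *basic defaults of $(v,w^1,w^2,Z)$* are the following.

- **B1.** $S@v\rhd\{x@w^j\}$, for each $j$, each data token $x$, and each minimal $S$ with $x\in s_j(S)$.
- **B2.** $S@v\cup\{\mathsf{acc}@w^j:j\in J\}\rhd Z$, for each $J$ and each minimal $S$ with $\mathrm{Test}(S,J)$.

**Lemma A.5.** *If $\mathrm{Test}(S,J)$ holds, then **P** derives $S@v\rhd Z$ from the basic defaults and the defaults $s_j(S)@w^j\rhd\{\mathsf{acc}@w^j\}$ for $j\in J$.*

*Proof.* B1 and D1–D3 give $S@v\rhd s_j(S)@w^j$. Hence $S@v\rhd\{\mathsf{acc}@w^j\}$ for $j\in J$. Choose a minimal $S'\subseteq S$ with $\mathrm{Test}(S',J)$, and apply D1–D3 to the instance of B2 for $S'$ and $J$. ∎

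Each minimal set above has at most six tokens, and we always have $|Z|\le2$. So the basic defaults can be listed in time polynomial in $N$ and $|\Gamma|$. We now compress the list to size polynomial in $n$ and $|\Gamma|$.

The instances of B2, and the instances of B1 that come from S3, are already few enough. The others fall into polynomially many families.

- For S1, fix $j$ and the kind of $x$. Call all address bits *free*.
- For S2, fix $j$, the kind $(\gamma,r)$ of $x$, and the kind $(\gamma,r')$ of the symbol token in $S$. Call the address bits $r+1,\dots,n-1$ *free*.

A family has one member for each assignment to its free bits. All valuations in that member agree with the assignment, and the members differ in nothing else.

In the *compressed list*, we replace each family $\{A_i\rhd B_i\}$ by one of its members together with $\bigcup A_i\rhd\bigcup B_i$. The latter is written by omitting the free bits. SW recovers the whole family from the single member, and IRR recovers it from the union, one free bit at a time. A convex closure that satisfies the basic defaults also satisfies the compressed list, by monotonicity.

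In each of the next two subsections we choose five tuples $(v,w^1,w^2,Z)$. We let $\Delta^+$ consist of their basic defaults, and let $\Delta$ consist of their compressed lists. To prove parts (a) and (c) of Proposition 4.2, it then suffices to derive $\delta_h(S)$ from $\Delta^+$ and the stated premises, applying $R$ only to location propositions. The last sentence of (a) follows by induction on $k$.

Below, $u_0,\dots,u_4$ are the unit vectors in $\{0,1\}^5$, and tags are added modulo 5. When $A$ and a wiring are given, we write
$$D_w=A_w\cup\bigcup_{(v,j,w)\text{ an arc}}s_j(A_v)$$
for the data at $w$ in the closure of $A$.

### A.4 Proof of Proposition 4.2 for SW and IND

A location consists of five blocks $y_0,\dots,y_4$ of five bits each. The *center* of a node $(h,y)$ is the result of complementing block $h$ of $y$. We write $[h,z]$ for the unique node with tag $h$ and center $z$. The wiring has the arc
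$$([h,z],\,j,\,[h+j,z])\qquad\text{whenever } z_h=z_{h+j}=u_h.$$
A node $[g,z]$ can be a source only if $z_g=u_g$. It can be a target only if $z_g=u_h$ for some $h\ne g$, and then the source is $[h,z]$. So this is a wiring, and each node has at most one incoming arc.

For each $h$, let $z^h=(u_h,\dots,u_h)$, and choose the tuple
$$\big([h,z^h],\ [h+1,z^h],\ [h+2,z^h],\ \{\mathsf{acc}@[h,z^h]\}\big).$$
Let $o_h$ be the node with tag $h$ whose center is all zeros. It lies on no arc.

*Parts (a) and (c).* All valuations in a default $S@v\rhd\{\mathsf{acc}@v\}$ have the same location. So SW, applied to location propositions, moves this default to any other node with the same tag. Move each premise $\delta_{h+j}(s_j(S))$ to $[h+j,z^h]$, apply Lemma A.5, and move the conclusion to $o_h$.

*Part (b).* It suffices to treat IND. We obtain $\mathrm{cl}_k(A)$ from $A$ by enlarging the data at each node $v$ to $D_v$, and adding $\mathsf{acc}@v$ if
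$$\mathrm{Test}\Big(D_v,\ J_k(D_v)\cup\{j:\text{there is an arc }(v,j,w)\text{ with }\mathsf{acc}@w\in\mathrm{cl}_k(A)\}\Big).\tag{3}$$
This is not circular, since targets have no outgoing arcs. At a node with no outgoing arcs, (3) says that $D_v\in\mathrm{Win}_{k+1}$.

Divide $V$ into four layers, from lowest to highest:

1. unused valuations, and data tokens at non-targets;
2. data tokens at targets;
3. $\mathsf{acc}$ at targets;
4. $\mathsf{acc}$ at non-targets.

Each valuation is added according to a monotone condition on the lower layers of the closure. Hence $\mathrm{cl}_k$ is monotone and idempotent. Inserting a valuation into a closed set can generate only valuations in higher layers, which gives anti-exchange. So the $\mathrm{cl}_k$ form an increasing sequence of wired convex closures. They satisfy B1 because they are wired, and B2 by (3).

By Lemma A.4, it remains to check IND at a location proposition $p$, say in block $g$. Delete every arc that has an end with tag $g$. Let $e$ be defined as $\mathrm{cl}_{k+1}$ is, but with the remaining arcs. Each remaining arc lies within one $p$-face, and its existence does not depend on block $g$. So $e$ is decoupled at $p$. Deleting arcs can only shrink the closure, which gives E1.

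For E3, we may assume that $x$ is a token at some node. The centers of the nodes of $x$ and $\sigma x$ differ in one bit of block $g$. Distinct unit vectors differ in two bits, so in one of these centers block $g$ is not a unit vector. No arc was deleted at that center. Arcs join only nodes with the same center, so at the nodes with that center, $e(A)$ agrees with $\mathrm{cl}_{k+1}(A)\supseteq\mathrm{cl}_k(A)$.

For E2, let $A$ lie in a $p$-face $F$. The ends of a deleted arc $(v,j,w)$ have complementary values in block $g$, so exactly one of them is in $F$.

- If $w$ is in $F$, then $A_v=\emptyset$, and the arc contributes nothing at $w$.
- If $v$ is in $F$, then $A$ has no token at $w$, so $D_w=s_j(A_v)$. Thus $\mathsf{acc}@w\in\mathrm{cl}_k(A)$ only if $s_j(A_v)\in\mathrm{Win}_{k+1}$, that is, only if $j\in J_{k+1}(A_v)$.

By the first case, $e(A)$ and $\mathrm{cl}_k(A)$ have the same data at every node in $F$. So E2 holds at the nodes of $F$ that have no outgoing arcs. At a source $v$ in $F$, every index $j$ used in (3) for $\mathrm{cl}_k$ is also available for $e$. For a remaining arc, this follows from E2 at its target. For a deleted arc, it follows from the second case. This proves E2.

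By Lemmas A.2 and A.3, if $\delta_h(S)$ has a derivation of depth at most $k$, then $\mathsf{acc}@o_h\in\mathrm{cl}_k(S@o_h)$. Since $o_h$ lies on no arc, this means that $S\in\mathrm{Win}_{k+1}$. ∎

### A.5 Proof of Proposition 4.2 for IRR

Now a location consists of five bits $y_0,\dots,y_4$. Let $v_h=(h,00000)$ and $o_h=(h,u_h)$. The arcs are $(v_h,j,o_{h+j})$, for all $h$ and $j$. For each $h$, choose the tuple
$$(v_h,\ o_{h+1},\ o_{h+2},\ Z_h),\qquad\text{where }Z_h=\{\mathsf{acc}@v_h,\ \mathsf{acc}@o_h\}.$$

*Parts (a) and (c).* Lemma A.5 gives $S@v_h\rhd Z_h$. By D1 and D3, we get $S@v_h\cup S@o_h\rhd Z_h$. Applying IRR to $y_h$ gives $\delta_h(S)$.

*Part (b).* Given $A$, call a tag $h$ *active* if $A_{v_h}$ is live. Call $h$ *disturbed* if $A$ has a token at some node $(g,y)$ such that
$$y_h=1\quad\text{and}\quad(g\ne h\ \text{ or }\ y_{h+1}=1\ \text{ or }\ y_{h+2}=1).$$
Tokens at the ten nodes $v_g,o_g$ disturb no tag. We define two conditions on $A$ and $k$.

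- $\mathrm{Loc}_h$ holds if $\mathsf{acc}@o_h\in A$, or $D_{o_h}\in\mathrm{Win}_{k+1}$, or $D_{o_h}$ is live and $h$ is disturbed.
- $\mathrm{Ret}_h$ holds if $h$ is active and either another tag is active or $\mathrm{Test}(A_{v_h},\{j:\mathrm{Loc}_{h+j}\})$ holds.

We obtain $\mathrm{cl}_k(A)$ from $A$ by enlarging the data at each node $w$ to $D_w$, adding $\mathsf{acc}@o_h$ if $\mathrm{Loc}_h$ holds, and adding $Z_h$ if $\mathrm{Ret}_h$ holds. These maps are wired and monotone, and they increase with $k$. They send $\emptyset$ to $\emptyset$, and they send the left side of each basic default to a superset of its right side.

*Idempotence.* Passing from $A$ to $\mathrm{cl}_k(A)$ changes neither the sets $D_w$ nor which tags are active or disturbed. It can make $\mathrm{Loc}_h$ newly true only if $\mathrm{Ret}_h$ held. But then $h$ is active, so $\mathrm{Ret}_g$ already held for every active $g\ne h$. Hence no condition $\mathrm{Ret}_g$ changes, and nothing more is added.

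*Anti-exchange.* Suppose that $K$ is closed and that each of two distinct valuations $x,x'\notin K$ generates the other over $K$. Both are valuations that $\mathrm{cl}_k$ can add, so neither is a data token at a source. Hence neither generates a data token, and both are $\mathsf{acc}$ tokens. Inserting $\mathsf{acc}@v_h$ generates nothing. So $x=\mathsf{acc}@o_h$ and $x'=\mathsf{acc}@o_g$ for some $g\ne h$.

Now $x'$ can generate $x$ only through $\mathrm{Ret}_h$, so $h$ is active in $K$. Likewise, $g$ is active in $K$. But then $\mathrm{Ret}_h$ holds for $K$, and $x\in K$, a contradiction.

So the $\mathrm{cl}_k$ are convex closures that satisfy $\Delta$. By Lemma A.4, it remains to check IRR at $p=y_h$.

Let $A$ lie in a $p$-face $F$, let $x\in F\setminus A$, and put $B=A\cup\sigma A$. Suppose that $x,\sigma x\in\mathrm{cl}_k(B)$. Neither is in $B$, so both were added. Among the ten nodes at which tokens are added, the only two that $\sigma$ exchanges are $v_h$ and $o_h$. No data is added at $v_h$. Hence $\{x,\sigma x\}=Z_h$, and $\mathrm{Ret}_h$ holds for $B$. There are two cases.

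*Case 1: $F$ is the face $y_h=0$, and $x=\mathsf{acc}@v_h$.* The sets $A$ and $B$ have the same tokens at every $v_g$, and also at $o_{h+1}$ and $o_{h+2}$. Whether a token disturbs $h+1$ or $h+2$ depends only on its tag and on $y_{h+1},\dots,y_{h+4}$. None of these bits is $y_h$; this is why we use five tags. So $h+1$ and $h+2$ are each disturbed in $A$ exactly when they are in $B$. Therefore $\mathrm{Ret}_h$ holds for $A$, and $x\in\mathrm{cl}_k(A)$.

*Case 2: $F$ is the face $y_h=1$, and $x=\mathsf{acc}@o_h$.* The set $S=A_{o_h}=B_{v_h}$ is live, since $h$ is active in $B$. If $h$ is disturbed in $A$, then $\mathrm{Loc}_h$ holds for $A$, and we are done.

Otherwise, every token of $A$ has tag $h$ and has $y_{h+1}=y_{h+2}=0$. The same is then true of $B$. So in $B$, no other tag is active, neither $h+1$ nor $h+2$ is disturbed, and there are no tokens at $o_{h+1}$ or $o_{h+2}$. Thus $\mathrm{Loc}_{h+j}$ holds for $B$ exactly if $s_j(S)\in\mathrm{Win}_{k+1}$. The condition $\mathrm{Ret}_h$ now says that $\mathrm{Test}(S,J_{k+1}(S))$ holds. Hence $S\in\mathrm{Win}_{k+2}$, and $x\in\mathrm{cl}_{k+1}(A)$.

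Finally, suppose that $\delta_h(S)$ has a derivation of depth at most $k$. By Lemma A.2, $\mathsf{acc}@o_h\in\mathrm{cl}_k(S@o_h)$. No tag is active or disturbed in $S@o_h$, so $S\in\mathrm{Win}_{k+1}$. ∎
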